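# How Private Can Data-Oblivious Swapping Be? An Answer in the Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Bailie, Gong and Meng showed that a data swapping algorithm satisfies pure differential privacy subject to its invariants, with a budget of about $\ln b$ for a stratum of $b$ records. This paper asks how far that budget can be lowered by any *oblivious* swap, meaning one whose random permutation depends on the data only through the invariants. We give an explicit function $\Phi$ of the invariant margins that equals the optimal budget up to an additive constant. This holds for fixed numbers of categories and a fixed, sufficiently small swap rate, provided that no category is rare and a spectral gap condition is met (a majority category suffices). One algorithm, based on the Ewens distribution, attains $\Phi$ for all such margins.

The answer is arithmetic. As such margins are scaled up, the optimal budget is $(1-1/\kappa)\ln b+O(1)$, where $\kappa$ is the largest number of groups into which the rows and columns can be split so that each group has equal row and column totals. We show that neither the small rate nor the spectral gap can be dropped. For every swap rate below one, we also give $K\times K$ margins without rare categories on which $(1-1/K)\ln b+O(1)$ is optimal.

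**Keywords:** Differential Privacy, Data Swapping, Invariants, Lower Bounds, Ewens Distribution, Transportation Polytope.

## 1 From One Swapping Algorithm to All Oblivious Ones

### 1.1 Where does the $\ln b$ come from?

Data swapping permutes one variable among the records of a stratum. It therefore preserves both margins of the table that cross-classifies this variable with the others. Bailie, Gong and Meng [2023], henceforth BGM, study the *Permutation Algorithm*, which selects records with probability $p$ and deranges the selected values. Their Theorem 5.6 says that, for $p\le 1/2$, it satisfies pure differential privacy (DP) subject to these margins with budget

$$\ln(b+1)-\ln o,\qquad o=p/(1-p). \tag{1.1}$$

At census scale the first term dominates.

That term could be slack in the analysis, a defect of this particular algorithm, or the price of very rare categories. We find that most of it has another source. The Permutation Algorithm draws its permutation without looking at the records, and so do uniformly random pair swapping, repeated passes of either method, and versions with a random swap rate. All such methods can be forced to pay a multiple of $\ln b$ even when every category is large. The cause is that some set of rows has nearly the same total as some set of columns.

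### 1.2 Aims of this paper

Our main aim is a lower bound that holds for every oblivious algorithm and is sharp for the margins at hand. The expanded version of BGM [Bailie et al., 2025] retains (1.1) and examines its tightness for their algorithm in a least favourable universe. Here the universe is given and the algorithm is optimised. Other work changes the type of mechanism: Zhu et al. [2023] replace swapping by resampling of quasi-identifiers, and Cho and Awan [2024] add noise to tables with invariant margins. We know of no earlier margin-by-margin lower bound for a class of swapping algorithms.

Our second aim is an algorithm that attains the bound. We use the distribution of Ewens [1972], which is the Mallows model for the Cayley distance. Mallows permutations were used for a different notion of privacy by Meehan et al. [2022].

Several tools are borrowed. The generating function in Appendix A is the extension of MacMahon's master theorem due to Foata and Zeilberger [1988] and Vere-Jones [1988], and we handle it as in the theory of Markov loops [Le Jan, 2011]. Equal partial sums are the classical criterion for degeneracy of a transportation polytope [Klee and Witzgall, 1968]. The cost (3.2) resembles the weighted transposition distances of Farnoud and Milenkovic [2012].

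## 2 A First Look at the Results

Call a partition of the rows and columns into non-empty groups *balanced* if, in each group, the row totals and the column totals have the same sum. Let $\kappa$ be the largest number of groups in a balanced partition.

**The main result, simplified.** *Fix positive margins in which some row or column holds more than half of the records, and multiply them by an integer $t\to\infty$. For every sufficiently small fixed $p>0$, the smallest budget of an oblivious swap of rate at most $p$ is*

$$(1-1/\kappa)\ln b+O(1).$$

For example, take row totals $(t,2t,7t)$.

| Column totals | $\kappa$ | Optimal budget |
|---|---|---|
| $(t,2t,7t)$ | 3 | $\frac23\ln b+O(1)$ |
| $(3t,7t)$ | 2 | $\frac12\ln b+O(1)$ |
| $(4t,6t)$ | 1 | $O(1)$ |

To see why, note that a balanced partition allows a block-diagonal table. Change one record in each block so as to link the blocks in a ring. To restore the original table, the permutation must put all $\kappa$ changed records on one cycle, typically close together. An algorithm that cannot see them is less likely to do this, by a factor of order $b^{1-\kappa}$. The loss $(\kappa-1)\ln b$ is then shared among $\kappa$ records.

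Theorem 4.1 also covers near-coincidences, which may occur at several scales at once.

**Paper organization.** Section 3 defines oblivious swaps, the Ewens Swap and $\Phi$. Section 4 states the main theorem, its consequences and its limits. Section 5 is a discussion. The proofs are in the Appendices.

## 3 Explicating the Budget of an Oblivious Swap

### 3.1 Set up

Consider one stratum of $b$ records. Each record is a pair $(k,l)$. The *row* $k$ is its swapping variable, with $K\ge2$ categories, and the *column* $l$ is its holding variable, with $L\ge2$ categories.

Given positive row totals $r$ and column totals $c$, the universe $\mathcal D$ is the set of non-negative integer tables $X=(x_{kl})$ with these margins. The distance between tables is $d_{\rm HamS}(X,X')=\frac12\sum|x_{kl}-x'_{kl}|$.

For a permutation $\sigma$, let $m(\sigma)$ be the number of points it moves and $\operatorname{cyc}(\sigma)$ its number of cycles. Let $|\sigma|$ be the least number of transpositions with product $\sigma$. This is the size of the ground set minus $\operatorname{cyc}(\sigma)$.

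**Definition 3.1.** An *oblivious swap* is given by a distribution $\mu$ on the permutations of $\{1,\dots,b\}$, which may depend on $\mathcal D$. It lists the records in uniformly random order as $(k_i,l_i)$, independently draws $\sigma\sim\mu$, and releases the table of the pairs $(k_{\sigma(i)},l_i)$. Its *rate* is $E[m(\sigma)]/b$.

Write $P_X$ for the law of the output. The *loss* of the swap in $\mathcal D$ is the least $\epsilon\in[0,\infty]$ such that

$$P_X(Z)\le \exp[\epsilon\, d_{\rm HamS}(X,X')]\,P_{X'}(Z)\quad\text{for all }X,X',Z\in\mathcal D. \tag{3.1}$$

This is the smallest valid $\epsilon_{\mathcal D}$ in BGM's definition. That definition forces the output law to ignore the order of the input, so the random listing costs no generality. Let $\epsilon_p^*(\mathcal D)$ be the infimum of the loss over oblivious swaps of rate at most $p$.

If several strata are swapped independently, the overall loss is the largest of their losses. It therefore suffices to study one.

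### 3.2 The Ewens Swap

**Algorithm 3.1: The Ewens Swap**

1. Set $\theta=(b-1)(1-p)/p$.
2. For $i=2,\dots,b$: with probability $(i-1)/(\theta+i-1)$, exchange the current row of record $i$ with that of a uniformly chosen earlier record.
3. Return the resulting table.

Each permutation arises from exactly one sequence of choices, and each step without an exchange opens a new cycle. Hence

$$\mu(\sigma)=\theta^{\operatorname{cyc}(\sigma)}/\theta^{(b)},\qquad \theta^{(b)}=\theta(\theta+1)\cdots(\theta+b-1).$$

This law is invariant under conjugation, so the order of the records is immaterial. The last record is fixed with probability $\theta/(\theta+b-1)=1-p$, and by symmetry so is every other. The rate is exactly $p$.

**Proposition 3.2.** *If $\theta\ge1$, the loss of the Ewens Swap in any universe is at most $(1-1/\min\{K,L\})\ln\theta$.*

### 3.3 Measuring coincidences via forests

View a table as a bipartite graph on its rows and columns, with an edge $e$ for each positive entry $x_e$. Call it a *forest table* if this graph has no cycle. These tables are the vertices of the transportation polytope.

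In a forest table $X$, give the edge $e$ the length $\ln(b/x_e)$. Let $D_X(k,k')$ be the length of the path between rows $k$ and $k'$, or $\infty$ if there is none.

**Definition 3.3.** For a cyclic permutation $\rho$ of a set $S$ of at least two rows, put

$$V_X(\rho)=\min_{\tau}\Big\{|\tau^{-1}\rho|\ln b+\frac12\sum_{k\in S}D_X(k,\tau(k))\Big\}, \tag{3.2}$$

where $\tau$ ranges over the permutations of $S$. Define

$$\Phi(\mathcal D)=\max_{X,S,\rho}\ V_X(\rho)/|S|,$$

where $X$ ranges over the forest tables in $\mathcal D$.

The two terms of (3.2) are two ways to hide a change. One is a transposition that happens to undo it, at cost $\ln b$. The other is to pass it along the occupied cells, which is cheap when those cells are large. Taking $\tau$ to be the identity shows that $0\le V_X(\rho)\le(|S|-1)\ln b$.

**Definition 3.4.** The universe $\mathcal D$ is *$\alpha$-regular* if

1. every row and column total is at least $\alpha b$; and
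2. for every forest table in $\mathcal D$, with $A=(\sqrt{x_{kl}})$, the two largest eigenvalues of $AA^{\mathsf T}$ differ by at least $\alpha b$.

The second condition holds whenever some row or column total is at least $(1+\alpha)b/2$. Indeed, the margins are the diagonal entries of $AA^{\mathsf T}$ and $A^{\mathsf T}A$. So the top eigenvalue is at least $(1+\alpha)b/2$, while the eigenvalues are non-negative and sum to $b$.

## 4 Oblivious Swapping and Its Optimal Budget

### 4.1 The Ewens Swap is optimal in regular universes

**Theorem 4.1.** *Fix $K,L\ge2$.*

*(a) There is $C=C(K,L)$ such that, for every universe $\mathcal D$ and every $p\in(0,1/2]$, the Ewens Swap has loss at most $\Phi(\mathcal D)+C\ln(1/p)$.*

*(b) For every $\alpha>0$ there are $p_0\in(0,1/2]$ and $C'$, depending only on $K,L,\alpha$, such that every oblivious swap of rate at most $p_0$ has loss at least $\Phi(\mathcal D)-C'$ in every $\alpha$-regular universe $\mathcal D$.*

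*Thus, for fixed $p\in(0,p_0]$, we have $\epsilon_p^*(\mathcal D)=\Phi(\mathcal D)+O(1)$ uniformly over $\alpha$-regular universes.*

The proofs are in Appendices A and B. For (a), we write the likelihood as a sum over walks in the bipartite graph and reroute these walks along a forest.

For (b), we take a forest table $X$ as the output and compare the inputs $X$ and $X'$. We fix the permutation and use only the randomness of the listing, which is why the argument applies to every $\mu$. The spectral gap supplies a hub row that the cycles visit often. Cutting at those visits isolates the changed records in short arcs, which we can count and replace.

### 4.2 Which margins are expensive?

**Corollary 4.2.** *Fix positive margins $(r,c)$ whose universe is $\alpha$-regular for some $\alpha>0$, and fix $p\in(0,p_0]$. The universe $\mathcal D_t$ with margins $(tr,tc)$ satisfies*

$$\epsilon_p^*(\mathcal D_t)=(1-1/\kappa)\ln b+O(1)\quad\text{as }t\to\infty.$$

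To measure near-coincidences, let

$$g=\min_{\mathcal A,\mathcal B}\Big|\sum_{k\in\mathcal A}r_k-\sum_{l\in\mathcal B}c_l\Big|,\qquad G=\ln\frac b{g+1}.$$

The minimum is over sets of rows $\mathcal A$ and columns $\mathcal B$ that are neither both empty nor both full.

**Corollary 4.3.** *Fix $K,L,\alpha$ and $p\in(0,p_0]$. Uniformly over $\alpha$-regular universes,*

$$\tfrac12G-O(1)\le\epsilon_p^*(\mathcal D)\le\tfrac12(K+L)G+O(1).$$

*If $L=2$, then $\epsilon_p^*(\mathcal D)=\frac12G+O(1)$.*

Under these hypotheses, a bounded budget is possible exactly when $g$ is of order $b$.

### 4.3 A lower bound at every swap rate

The constant $p_0$ from our proof is very small. On an explicit family of margins we can treat every rate.

**Theorem 4.4.** *Fix $K\ge2$, $p\in(0,1)$ and $\gamma>0$ with*

$$\sqrt\gamma\le\min\{1/(2K+2),\,(1-p)/2\}.$$

*Let $s=\gamma b$ be an integer, and let $r=c=(s,\dots,s,b-(K-1)s)$ have $K$ entries. For all sufficiently large $b$, every oblivious swap of rate at most $p$ has loss at least*

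$$(1-1/K)\ln b-\ln(1/\gamma).$$

So the coefficient in Proposition 3.2 is optimal for square tables at every rate. As $K$ grows, it approaches the coefficient 1 in (1.1).

For fixed $K$, the saving can require a change of algorithm, since (1.1) is nearly exact on some perfectly even margins.

**Proposition 4.5.** *Let $K=L=4$, let all margins equal $b/4$, and let $p\in(0,1/2]$. The Permutation Algorithm has loss at least $\ln(b/o)-\ln4$.*

On these margins the Ewens Swap has loss at most $\frac34\ln(b/o)$.

### 4.4 Are the hypotheses needed?

**Proposition 4.6.** *Fix $\gamma\in(0,1/2]$ and $p\in(0,1)$ with $\gamma/(1-\gamma)>1-p$. For $r=c=(\gamma b,(1-\gamma)b)$, we have $\Phi=\frac12\ln b$ but $\epsilon_p^*=O(1)$.*

With $\gamma=1/2$ every rate qualifies, so the spectral gap cannot be dropped from Theorem 4.1(b). With $\gamma=1/3$ the universe is regular and every $p>1/2$ qualifies, so the restriction on the rate cannot be dropped either.

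Obliviousness is needed too. Consider the exponential mechanism [McSherry and Talwar, 2007] that rearranges the row labels with probability proportional to $e^{-\epsilon m}$, where $m$ counts the changed labels. Its normalising constant depends only on $r$. By BGM's Lemma A.4, two tables in a universe can be listed with the same columns and with rows differing in at most $d_{\rm HamS}$ places. So the loss is at most $\epsilon$. There are at most $K^b$ rearrangements, so $\epsilon=(2/p)\ln(2K/p)$ gives $\Pr(m\ge pb/2)\le p/2$. The expected fraction of changed labels is then at most $p$, whatever the value of $b$.

### 4.5 Numerical illustration: the 1940 Census

In BGM's Massachusetts demonstration, the largest stratum has $b=264{,}331$, and the only non-matching holding variable is binary. Proposition 3.2, which has no hidden constants, halves the budget.

| Swap rate | 0.01 | 0.05 | 0.10 | 0.50 |
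|---|---|---|---|---|
| Permutation Algorithm (BGM, Table 5.2) | 17.08 | 15.43 | 14.68 | 12.48 |
| Ewens Swap | 8.54 | 7.71 | 7.34 | 6.24 |

Both rows use the same invariants, privacy unit and divergence, so they are directly comparable. The gain shrinks if more holding variables are released.

## 5 Discussion

BGM allow the budget to vary with the universe, and in their bound it does so through the stratum size. In regular universes and at small rates, the best oblivious budget depends on subset sums of the margins. Two strata of the same size, with no rare category, can need a bounded budget and a logarithmic one respectively.

Three limits should be kept in mind. First, the constants in Theorem 4.1 grow with $K$ and $L$, so it identifies the dependence on the margins and is not a practical calculator. Second, the lower bounds use the event that the output equals a particular forest table. That event can be extremely rare, so they concern pure DP only. Third, swapping that targets risky records, as in the 2010 US Census, is not oblivious and is not covered.

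We leave open the optimal budget for general margins when categories are rare, the top eigenvalues tie, or the rate is large.

## A Proofs of Proposition 3.2 and Theorem 4.1(a)

Rows and columns are treated as disjoint sets of vertices, and $N=K+L$. In this Appendix, $P_X$ refers to the Ewens Swap.

An *elementary move* takes a cyclic permutation $\rho$ of a set $S$ of rows and, for each $k\in S$, changes one record $(k,l_k)$ into $(\rho(k),l_k)$. Its *size* is $|S|$.

**Lemma A.1.** *Any $X,X'\in\mathcal D$ are joined within $\mathcal D$ by elementary moves whose sizes lie between $2$ and $\min\{K,L\}$ and sum to $d_{\rm HamS}(X,X')$.*

*Proof.* Draw $(x_{kl}-x'_{kl})^+$ arrows $k\to l$ and $(x'_{kl}-x_{kl})^+$ arrows $l\to k$. Since the margins agree, in-degree equals out-degree at every vertex. So the arrows split into simple directed cycles, none of length two. Each cycle is an elementary move. The intermediate tables lie entrywise between $X$ and $X'$. □

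**Lemma A.2.** *Suppose $\theta\ge1$ and $X'$ is obtained by permuting the rows of the records of $X$ by $\pi$. Then $P_X(Z)\le\theta^{|\pi|}P_{X'}(Z)$.*

*Proof.* If $k'_i=k_{\pi(i)}$, applying $\sigma$ to $X'$ gives the same table as applying $\pi\sigma$ to $X$. Each transposition changes the number of cycles by one, so $\mu(\pi\sigma)\le\theta^{|\pi|}\mu(\sigma)$. □

*Proof of Proposition 3.2.* An elementary move of size $j$ has $|\pi|=j-1\le(1-1/\min\{K,L\})j$. Apply the two Lemmas. □

**Lemma A.3.** *For every $X\in\mathcal D$ there is a forest table $F\in\mathcal D$ with $f_e\le2^{KL}x_e$ in every cell.*

*Proof.* If the graph has a cycle, let $a$ be its smallest entry. Alternately subtract and add $a$ around the cycle so that this entry vanishes. The margins are unchanged, the support shrinks, and each entry at most doubles. Repeat at most $KL$ times. □

From now on $p\le1/2$, so that $b-1\le\theta\le b/p$ and $(1+1/\theta)^b\le4$.

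Let $M$ be the $N\times N$ matrix with indeterminate entries $M_{kl}=\xi_{kl}$ and $M_{lk}=\zeta_{kl}$, and zeros elsewhere. Define the formal power series

$$\Gamma=(I-M)^{-1},\qquad \Lambda=\frac1{\det(I-M)}=\exp\sum_{j\ge1}\frac{\operatorname{tr}M^j}{j}.$$

The entry $\Gamma_{uv}$ enumerates the walks from $u$ to $v$. With $\partial_{kl}=\partial/\partial\xi_{kl}$,

$$\partial_{kl}\Lambda^\theta=\theta\,\Gamma_{lk}\Lambda^\theta,\qquad \partial_{kl}\Gamma_{uv}=\Gamma_{uk}\Gamma_{lv}. \tag{A.1}$$

By induction on $j$,

$$\partial_{k_1l_1}\cdots\partial_{k_jl_j}\Lambda^\theta=\Lambda^\theta\sum_{\pi}\theta^{\operatorname{cyc}(\pi)}\prod_{i=1}^j\Gamma_{l_i,k_{\pi(i)}}, \tag{A.2}$$

where $\pi$ ranges over the permutations of $\{1,\dots,j\}$. The two rules in (A.1) respectively make the new index a fixed point and insert it into an existing cycle.

At $\xi=0$ we have $\Lambda=1$ and $\Gamma_{lk}=\zeta_{kl}$. Using all $b$ records in (A.2) therefore gives

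$$\theta^{(b)}P_X(Z)=X!\,[\xi^X\zeta^Z]\Lambda^\theta,$$

where $X!=\prod x_{kl}!$ and the square brackets extract a coefficient.

Now let $Y$ be $X$ with $j$ records $(k_i,l_i)$ removed, and write $\langle H\rangle=[\xi^Y\zeta^Z]H\Lambda^\theta$. Differentiating for those $j$ records first,

$$\theta^{(b)}P_X(Z)=Y!\sum_\pi\theta^{\operatorname{cyc}(\pi)}\Big\langle\prod_{i=1}^j\Gamma_{l_i,k_{\pi(i)}}\Big\rangle. \tag{A.3}$$

**Lemma A.4.** *Let $H$ be a product of $s\ge0$ entries of $\Gamma$. For all vertices $u,w,v$ and every cell $(k,l)$,*

$$\langle H\,\Gamma_{uw}\Gamma_{wv}\rangle\le4\langle H\,\Gamma_{uv}\rangle, \tag{A.4}$$

$$(y_{kl}-4s)\langle H\rangle\le\theta\,\langle H\,\Gamma_{kl}\Gamma_{lk}\rangle. \tag{A.5}$$

*Proof.* Write $\preceq$ for coefficientwise inequality. Let $U$ enumerate the walks from $u$ that stop on first reaching $w$. Then $\Gamma_{uw}=U\Gamma_{ww}$ and $U\Gamma_{wv}\preceq\Gamma_{uv}$.

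By Cramer's rule, $\Lambda$ is $\Gamma_{ww}$ times the analogue of $\Lambda$ with $w$ deleted. That analogue has non-negative coefficients and constant term one, so $\Gamma_{ww}\preceq\Lambda$. Hence $\Gamma_{uw}\Gamma_{wv}\preceq\Gamma_{uv}\Lambda$.

The extra factor $\Lambda$ replaces $\theta$ by $\theta+1$ in $\Lambda^\theta=\sum_a\theta^a(\ln\Lambda)^a/a!$. Every monomial of $\ln\Lambda$ has a non-negative coefficient and contains some $\zeta_{kl}$. So only terms with $a\le b$ contribute to $\zeta^Z$, and each grows by a factor of at most $(1+1/\theta)^b\le4$. This proves (A.4).

Next, apply $\xi_{kl}\partial_{kl}$ to $H\Lambda^\theta$ and extract the coefficient:

$$y_{kl}\langle H\rangle=\langle\xi_{kl}\partial_{kl}H\rangle+\theta\langle H\xi_{kl}\Gamma_{lk}\rangle.$$

Each of the $s$ terms of $\xi_{kl}\partial_{kl}H$ replaces a factor $\Gamma_{uv}$ by $\Gamma_{uk}\xi_{kl}\Gamma_{lv}\preceq\Gamma_{uk}\Gamma_{kv}$. By (A.4) it contributes at most $4\langle H\rangle$. Since $\xi_{kl}\preceq\Gamma_{kl}$, (A.5) follows. □

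*Proof of Theorem 4.1(a).* Let $X\to X'$ be an elementary move with data $S,\rho,(l_k)$, and take $F$ from Lemma A.3. By Lemma A.1 it suffices to show that, for every $Z$,

$$P_X(Z)\le\exp\{V_F(\rho)+C\ln(1/p)\}\,P_{X'}(Z). \tag{A.6}$$

*Step 1: avoiding small cells.* Let $\tau$ attain $V_F(\rho)$, and consider the paths in $F$ from $k$ to $\tau(k)$, for $k\in S$. They have at most $K(N-1)$ steps in total. Since $\tau$ is a permutation and $F$ is a forest, they cross each edge $e$ the same number $m_e$ of times in each direction. Thus

$$\frac12\sum_kD_F(k,\tau(k))=\sum_em_e\ln(b/f_e).$$

Put $T=10KN2^{KL}$. Suppose an edge with $f_e<T$ is crossed, in one direction by the path from $k$ and in the other by the path from $k'$. Exchange $\tau(k)$ and $\tau(k')$.

The new paths can be assembled from the old ones without these two crossings. So the total number of steps falls, half the total length falls by at least $\ln(b/f_e)$, and $|\tau^{-1}\rho|$ rises by at most one. The objective in (3.2) rises by at most $\ln T$.

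After at most $KN$ exchanges, every edge used has $f_e\ge T$, and

$$|\tau^{-1}\rho|\ln b+\sum_em_e\ln(b/f_e)\le V_F(\rho)+KN\ln T. \tag{A.7}$$

*Step 2: rerouting.* Let $Y$ be $X$ without the records $(k,l_k)$, and let $X''$ be $Y$ together with the records $(\tau(k),l_k)$. In (A.3), the terms for $X$ and $X''$ indexed by a permutation $\pi$ of $S$ involve respectively

$$H=\prod_{k\in S}\Gamma_{l_k,\pi(k)},\qquad H''=\prod_{k\in S}\Gamma_{l_k,\tau\pi(k)}.$$

Starting from $H$, apply (A.5) $m_e$ times for each edge $e$. The number of factors never exceeds $KN$. Each edge used has $x_e\ge10KN$, so

$$y_e-4KN\ge x_e-5KN\ge x_e/2\ge f_e/2^{KL+1}.$$

We now hold one factor $\Gamma_{uw}$ for each step $u\to w$ of each path. Use (A.4) to extend the factor of $H$ that ends at $\pi(k)$ along the path to $\tau\pi(k)$. This consumes all the new factors and gives

$$\langle H\rangle\le\prod_e\Big(\frac{2^{KL+5}\,b}{p\,f_e}\Big)^{m_e}\langle H''\rangle.$$

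The multiplier does not depend on $\pi$. By (A.3), $P_X(Z)$ is at most this multiplier times $P_{X''}(Z)$.

*Step 3: the remaining transpositions.* Lemma A.2 gives $P_{X''}(Z)\le(b/p)^{|\tau^{-1}\rho|}P_{X'}(Z)$. Combine this with Step 2 and (A.7). Since $\sum m_e\le KN$, $|\tau^{-1}\rho|\le K$ and $\ln(1/p)\ge\ln2$, we obtain (A.6). □

## B Proof of Theorem 4.1(b)

Here $C$ denotes constants that depend only on $K,L,\alpha$. Since $\Phi\le\ln b$, we may assume that $b$ exceeds any such constant.

Fix a forest table $X$ and a cyclic permutation $\rho$ of $S$ that attain $\Phi$, and let $j=|S|$. For $k\in S$, choose a column $l_k$ with $x_{kl_k}\ge\alpha b/L$. Form $X'$ by changing one record $(k,l_k)$ into $(\rho(k),l_k)$ for each $k\in S$. Call that record *defect $k$*, and call the other records *ordinary*. We will prove that $P_X(X)>0$ and

$$P_{X'}(X)\le Ce^{-V_X(\rho)}P_X(X). \tag{B.1}$$

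Since $d_{\rm HamS}(X,X')\le j$, the Theorem follows.

By "the forest" we mean the graph of $X$. Removing leaves one at a time shows that $X$ is the only table in $\mathcal D$ supported on it. So the output equals $X$ exactly when every cell $(k_{\sigma(i)},l_i)$ is an edge of the forest. Call such a listing *good* for $\sigma$.

Let $Q(\sigma)$ and $Q'(\sigma)$ be the probabilities that a random listing of $X$, respectively $X'$, is good. Then $P_X(X)=E\,Q(\sigma)$ and $P_{X'}(X)=E\,Q'(\sigma)$.

Put $\beta=\alpha/(2K+4)$, $\delta=\beta^2/(4KL)$ and $R=2K/\alpha$. Let $\tilde x_e=(x_e-\delta b)^+$ and $\tilde A=(\sqrt{\tilde x_{kl}})$. Let $\lambda\le b$ be the top eigenvalue of $\tilde A\tilde A^{\mathsf T}$.

**Lemma B.1.** *We have $\lambda\ge b/R$. Moreover, there is a row $v$ such that*

$$[(\tilde A\tilde A^{\mathsf T})^\ell]_{vv}\ge\lambda^\ell/K\quad(\ell\ge1),\qquad \|A_{-v}\|^2\le(1-1/R)\lambda,$$

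*where $A_{-v}$ is $A$ without row $v$.*

*Proof.* In operator norm, $\|A-\tilde A\|\le\sqrt{KL\delta b}$ and $\|A\|,\|\tilde A\|\le\sqrt b$. Hence $\|AA^{\mathsf T}-\tilde A\tilde A^{\mathsf T}\|\le\beta b$. By Weyl's inequality, the top two eigenvalues of $\tilde A\tilde A^{\mathsf T}$ differ by at least $(\alpha-2\beta)b$.

Let $\varphi$ be a unit top eigenvector and choose $v$ with $\varphi_v^2\ge1/K$. The spectral decomposition gives the first displayed inequality.

A unit vector $\psi$ with $\psi_v=0$ has $(\psi^{\mathsf T}\varphi)^2\le1-1/K$. Therefore

$$0\le\psi^{\mathsf T}AA^{\mathsf T}\psi\le\lambda-(\alpha-2\beta)b/K+\beta b=\lambda-b/R.$$

As $\lambda\le b$, this gives the other two claims. □

Call a step of a walk *forward* if it goes from a row to a column. The *weight* of a walk in the forest is the product of $x_e/\lambda$ over its forward steps.

Let $h(u,w)$ be the product of $x_e/b$ over the forward steps of the path from $u$ to $w$, with $h(u,w)=0$ if there is no path. Any walk contains every directed step of the path between its ends, so

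$$h(u,w)\,h(w,w')\le h(u,w'). \tag{B.2}$$

A closed walk in a forest crosses each edge equally often in both directions. So the product of $x_e$ over its forward steps equals the product of $\sqrt{x_e}$ over all its steps, and likewise for $\tilde x_e$.

**Lemma B.2.** *The walks in the forest from $u$ to $w$ that visit $v$ at most once have total weight at most $2R^{4N}h(u,w)$.*

*Proof.* By the preceding remark and Lemma B.1, the closed walks at a given vertex that avoid $v$ have total weight at most $\sum_{\ell\ge0}(\|A_{-v}\|^2/\lambda)^\ell\le R$.

First consider walks that meet $v$ at most once, and only at an end. Such a walk is the path from $u$ to $w$ with a closed walk avoiding $v$ inserted at each vertex other than $v$. Their total weight is at most $R^N(b/\lambda)^Nh(u,w)\le R^{2N}h(u,w)$.

Every other walk splits at $v$ into two walks of this kind. Now use (B.2). □

**Lemma B.3.** *If $m(\sigma)\le\delta b/2$, then $Q'(\sigma)\le Ce^{-V_X(\rho)}Q(\sigma)$.*

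*Proof. Step 1: cutting into arcs.* Take a good listing of $X'$. Reading $k_i,l_i,k_{\sigma(i)},l_{\sigma(i)},\dots$ around a cycle of $\sigma$ gives a closed walk. All its steps lie in the forest, except possibly the forward steps of the defects.

Cut each cycle just before every position whose record has row $v$, and leave a cycle whole if it has no such record. Call the pieces that contain a defect *arcs*. An arc starts at its record of row $v$ if it has one, and otherwise at its defect of smallest index.

Each arc, read cyclically, is a closed walk with at most one visit to $v$. The cyclic order of the defects within the arcs defines a permutation $\pi$ of $S$. The arcs correspond to its $\nu=\operatorname{cyc}(\pi)$ cycles.

Between defect $k$ and defect $\pi(k)$ lies a walk in the forest from $l_k$ to $\rho\pi(k)$ that visits $v$ at most once. Together with $\pi$, these $j$ walks determine the sequence of cells and defects in each arc. Let $W_\pi(\ell)$ be the total weight of the families of such walks that give arc lengths $\ell=(\ell_1,\dots,\ell_\nu)$. By Lemma B.2,

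$$\sum_\ell W_\pi(\ell)\le C\prod_{k\in S}h(l_k,\rho\pi(k)). \tag{B.3}$$

Given $\pi$ and $\ell$, the positions of the arcs are determined by their starting points. So there are at most $b^\nu$ choices.

*Step 2: replacing the arcs.* Fix $\pi$, $\ell$ and these positions. Let $O$ be the set of moved positions outside the arcs, and let $n=|O|+\sum_a\ell_a$. For large $b$ we have $n\le m(\sigma)+K\le\delta b$.

Call an assignment $\omega$ of cells to $O$ *admissible* if

- every position of $O$ that immediately follows an arc has row $v$; and
- every position $i\in O$ has its output cell in the forest, where the row at $\sigma(i)$ is read as $v$ if $\sigma(i)$ starts an arc.

Let $\omega_e$ count the positions assigned the cell $e$, write $(x)_a$ for the falling factorial, and put

$$\Omega=\frac1{(b)_n}\sum_{\omega\text{ admissible}}\ \prod_e(x_e)_{\omega_e}.$$

A good listing of $X'$ with the specified arcs induces an admissible $\omega$. There are at most $x_e$ ordinary records in cell $e$, and the arcs contain $\sum_a\ell_a-j$ ordinary records. So such listings have total probability at most

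$$\Omega\,\lambda^{\sum_a\ell_a-j}\,W_\pi(\ell). \tag{B.4}$$

Now list $X$ instead. Fill $O$ according to any admissible $\omega$. Fill arc $a$ with the forward steps of any closed walk in the forest that starts at $v$ and has $2\ell_a$ steps. The remaining positions are fixed by $\sigma$ and may be filled arbitrarily.

The result is good, because every arc begins with row $v$ and is followed by row $v$. Whenever we fill a position of an arc, at least $\tilde x_e$ records of cell $e$ are still available. By Lemma B.1,

$$Q(\sigma)\ge\Omega\prod_a[(\tilde A\tilde A^{\mathsf T})^{\ell_a}]_{vv}\ge\Omega\,\lambda^{\sum_a\ell_a}K^{-\nu}.$$

Hence (B.4) is at most $K^\nu\lambda^{-j}W_\pi(\ell)Q(\sigma)$.

*Step 3: summing.* Sum over positions, lengths and $\pi$. Using (B.3), $\lambda\ge b/R$ and $j-\nu=|\pi|$,

$$Q'(\sigma)\le C\,Q(\sigma)\sum_\pi b^{-|\pi|}\prod_{k\in S}h(l_k,\rho\pi(k)).$$

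Put $\tau=\rho\pi$, so that $|\pi|=|\tau^{-1}\rho|$. Since $h(k,l_k)\ge\alpha/L$, (B.2) gives $h(l_k,\tau(k))\le(L/\alpha)h(k,\tau(k))$.

If all the paths from $k$ to $\tau(k)$ exist, they cross each edge equally often in both directions. So

$$\prod_kh(k,\tau(k))=\exp\Big\{-\frac12\sum_kD_X(k,\tau(k))\Big\}.$$

If some path does not exist, both sides vanish. Each of the at most $K!$ terms of the sum is thus at most $Ce^{-V_X(\rho)}$. □

**Lemma B.4.** *If $m(\sigma)>\delta b/2$, then $Q'(\sigma)\le2e^{-\alpha^2\delta b/24}$.*

*Proof.* Since $K,L\ge2$, some cell $(k,l)$ is not an edge of the forest. A cycle of length $a\ge2$ contains at least $a/3$ disjoint pairs $(i,\sigma(i))$. So we can choose $\lfloor\delta b/6\rfloor$ disjoint pairs.

Reveal their records one at a time. At most $\alpha b/3$ records are ever revealed. So each pair has conditional probability at least $\alpha^2/4$ of showing column $l$ at $i$ and row $k$ at $\sigma(i)$. A good listing has no such pair. □

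*Proof of (B.1).* Choose $p_0\in(0,\alpha/4]$ with $2p_0\ln(2/\alpha)\le\alpha^2\delta/48$. By Markov's inequality, $m(\sigma)\le2p_0b$ with probability at least $1/2$. A listing of $X$ is good if every moved position receives a record of the first row. Hence

$$P_X(X)\ge\tfrac12(\alpha/2)^{2p_0b}\ge\tfrac12e^{-\alpha^2\delta b/48}.$$

Averaging Lemmas B.3 and B.4 over $\sigma$ gives

$$P_{X'}(X)\le\big(Ce^{-V_X(\rho)}+4e^{-\alpha^2\delta b/48}\big)P_X(X).$$

The second term is at most $Cb^{-K}\le Ce^{-V_X(\rho)}$. □

## C Proofs of the Corollaries

Deleting an edge of a forest table splits its component in two. The entry on that edge equals the absolute difference between the row total and the column total of either part.

*Proof of Corollary 4.2.* By this remark, the forest tables of $\mathcal D_t$ are $t$ times those of $\mathcal D_1$. So $\mathcal D_t$ is $\alpha$-regular and all finite distances are $O(1)$. By Theorem 4.1 it remains to compute $\Phi$.

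Fix $X$, $S$ and $\rho$. The components of $X$ form a balanced partition, so there are at most $\kappa$ of them. For $k\in S$, draw an arrow labelled $k$ from the component of $\rho(k)$ to that of $k$. In-degrees equal out-degrees, so the arrows split into directed cycles of length at most $\kappa$.

Let $\pi(k)$ be the arrow following $k$ in its cycle. Then $\tau=\rho\pi$ keeps each row in its component, and $|\tau^{-1}\rho|=|\pi|\le(1-1/\kappa)|S|$. Hence $\Phi\le(1-1/\kappa)\ln b+O(1)$.

The reverse inequality is trivial if $\kappa=1$. Otherwise, put a forest table on each group of a balanced partition with $\kappa$ groups, and let $S$ contain one row from each. Only the identity $\tau$ has finite cost, so $V_X(\rho)=(\kappa-1)\ln b$. □

*Proof of Corollary 4.3. Upper bounds.* If $g=0$, then $G=\ln b$ and Proposition 3.2 gives both upper bounds.

If $g\ge1$, every forest table is connected and its positive entries are at least $g$. So its edges have length at most $G+\ln2$. Taking $\tau=\rho$ gives $\Phi\le\frac12N(G+\ln2)$.

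When $L=2$, at most one row of a forest table meets both columns. So all edges but at most one have entries at least $\alpha b/2$, and $\tau=\rho$ gives $\Phi\le\frac12G+O(1)$. Apply Theorem 4.1(a).

*Lower bound.* We may assume $g<\alpha b$, since otherwise $G\le\ln(1/\alpha)$. Then the minimising sets $\mathcal A,\mathcal B$ and their complements are all non-empty. Passing to complements if necessary, the total of $\mathcal A$ exceeds that of $\mathcal B$ by $g$.

There is therefore a table that vanishes on $\mathcal A^c\times\mathcal B$, and by Lemma A.3 a forest table that does. Its entries in $\mathcal A\times\mathcal B^c$ sum to $g$. Any path from a row in $\mathcal A$ to a row outside $\mathcal A$ uses one of these entries, so it has length at least $G$.

For the transposition $\rho$ of two such rows $k,k'$, we get $V_X(\rho)=\min\{\ln b,D_X(k,k')\}\ge G$. So $\Phi\ge G/2$, and Theorem 4.1(b) applies. □

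## D Proofs for the Explicit Universes

*Proof of Theorem 4.4.* Let $X$ be the diagonal table. Form $X'$ by changing one record $(k,k)$ into the defect $(k+1,k)$ for each $k$, with indices modulo $K$. Then $d_{\rm HamS}(X,X')=K$. Define good listings, $Q$ and $Q'$ as in Appendix B, and say that a record $(k,k)$ has *colour* $k$.

A listing of $X$ is good exactly when every cycle of $\sigma$ has one colour. In a good listing of $X'$, all the defects lie on one cycle and every other cycle has one colour. The special cycle contains a *stretch* consisting of the $K$ defects, in a forced order, separated by runs of colours $K-1,\dots,1$. The rest of it has colour $K$.

Write $a_1,\dots,a_{K-1}\ge0$ for the run lengths and $a$ for their sum. Let $f$ be the number of fixed points of $\sigma$.

*Case $f\ge(K+1)s$.* Fix the start of the stretch, the run lengths and the colours at the other moved positions. The stretch can be filled from $X'$ in at most $s^a$ ways.

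Giving the whole stretch colour $K$ makes a listing of $X$ good. At each of its $a+K$ positions, at least $b-(K-1)s-m(\sigma)=f-(K-1)s\ge2s$ records of colour $K$ are available. The other moved positions can be filled from $X$ in at least as many ways as from $X'$. Hence

$$Q'(\sigma)\le b\sum_{a_1,\dots,a_{K-1}}\frac{s^a}{(2s)^{a+K}}\,Q(\sigma)=\frac b{2s^K}\,Q(\sigma).$$

*Case $f<(K+1)s$.* Put $z=\sqrt\gamma$, so that $fz\le s/2$ and $bz^2=s$. The stretch can be specified in at most $b^K$ ways. At most $(K-1)s$ positions have a colour other than $K$. So the number of colourings of the other cycles is at most

$$z^{-(K-1)s}\prod_{\text{cycles}}\big(1+(K-1)z^{\text{length}}\big)\le\big(z^{-s}e^{fz+bz^2/2}\big)^{K-1}\le(e/z)^{(K-1)s}.$$

Each assignment of cells to positions has probability at most $X'!/b!\le X!/b!$. Thus

$$Q'(\sigma)\le b^K(e/z)^{(K-1)s}\,X!/b!.$$

*Comparison.* Since $Ef\ge(1-p)b\ge2zb$ and $f\le b$, we have $f\ge2zb-1$ with probability at least $1/b$. Since $(K+1)s\le zb/2$, on this event $f-(K-1)s\ge\frac32zb=\frac32s/z$.

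Count the assignments that put all records of colours $1,\dots,K-1$ at fixed points. Using $s!\le es(s/e)^s$,

$$P_X(X)\ge\frac1b\,(es)^{-(K-1)}\Big(\frac{3e}{2z}\Big)^{(K-1)s}\frac{X!}{b!}.$$

Therefore

$$\frac{P_{X'}(X)}{P_X(X)}\le\frac b{2s^K}+b^{K+1}(es)^{K-1}(2/3)^{(K-1)s}.$$

For large $b$ this is at most $b/s^K$. Take logarithms and divide by $K$. □

*Proof of Proposition 4.5.* The Permutation Algorithm gives a permutation that moves $m$ records a probability proportional to $w_m=o^m/d_m$, where $d_m$ is the number of derangements of $m$ points (BGM, Appendix A). Since $d_{m+1}=m(d_m+d_{m-1})$, we have $w_{m+1}\le(o/m)w_m$ for $m\ge2$.

Let $s=b/4$, let $X$ be diagonal, and let $Z$ be $X$ with rows 3 and 4 exchanged. Form $X'$ by changing one record $(1,1)$ to $(2,1)$ and one record $(2,2)$ to $(1,2)$, keeping the listing fixed.

A permutation that takes $X'$ to $Z$ moves all $2s$ records of columns 3 and 4. It also has a cycle consisting of the two changed records, a run of $i$ records $(1,1)$ and a run of $i'$ records $(2,2)$.

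Turning that cycle into fixed points gives a permutation that takes $X$ to $Z$ and moves at least $2s$ records. For given $i,i'$, this map is at most $s^{i+i'}$-to-one. As $o\le1$,

$$\frac{P_{X'}(Z)}{P_X(Z)}\le\sum_{i,i'\ge0}s^{i+i'}\Big(\frac o{2s}\Big)^{i+i'+2}\le\Big(\frac os\Big)^2.$$

Since $d_{\rm HamS}(X,X')=2$, the loss is at least $\ln(s/o)$. □

*Proof of Proposition 4.6.* The diagonal table is disconnected and $K=2$, so $\Phi=\frac12\ln b$.

Select a set $E$ of positions with probability proportional to $o^{|E|}/(|E|+1)$, and permute it uniformly. The law of $|E|$ is a binomial tilted by a decreasing function, so the rate is at most $p$.

Suppose $E$ contains $y_1$ and $y_2$ records of the two rows. Each rearrangement of their row labels has probability $y_1!y_2!/|E|!$, and

$$\frac{y_1!\,y_2!}{(|E|+1)!}=\int_0^1u^{y_1}(1-u)^{y_2}\,du.$$

Sum over the sets $E$ that contain the changed positions. A given rearrangement that changes $2j$ labels then has probability proportional to

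$$w_j=\int_0^1a(u)^je^{b\psi(u)}\,du,$$

where

$$a(u)=\frac{o^2u(1-u)}{(1+ou)(1+o(1-u))},\qquad \psi(u)=\gamma\ln(1+ou)+(1-\gamma)\ln(1+o(1-u)).$$

The constant of proportionality does not depend on the input.

Since $0\le a\le1$, the Cauchy–Schwarz inequality gives $w_1/w_0\le w_{j+1}/w_j\le1$. An elementary move changes two input labels, so it changes $j$ by at most one. By Lemma A.1, the loss is at most $\frac12\ln(w_0/w_1)$.

The function $\psi$ is strictly concave with $\psi'(1)<0$, and $\psi'(0)>0$ because $\gamma/(1-\gamma)>1-p$. So its maximiser $u^*$ lies in $(0,1)$. The density proportional to $e^{b\psi}$ concentrates there, and $w_1/w_0\to a(u^*)>0$ as $b\to\infty$. □
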